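\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title{\LARGE\bf Prescribed Performance Without Triangular Structure:\\
Exact Power-Law Conditions for Smooth Time-Invariant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prescribed performance control (PPC) of integrator chains in which every equation is perturbed by all states and by the input. The control gains are unknown, bounded and uniformly positive definite, and the perturbations are bounded by an unknown multiple of a known envelope. The closed-loop signals are required to be ultimately bounded. For power-law envelopes, we prove that a smooth, memoryless, time-invariant controller exists if and only if each envelope is sublinear in each later variable and the exponents pass a linear feasibility test. The test can be dropped if the feedback may depend periodically on time. For instance, with growth of degree $\beta\ge1$ in the triangular variables and of degree $\alpha$ in the others, the two conditions for a chain of length $n$ are $\alpha\beta^{n-1}<1$ and $\alpha<1$. The same method gives one smooth position controller, with positive thrust and unconstrained attitude, for quadrotors with unknown parameters. Their disturbances may grow polynomially in the velocities, with exponent below one in the inputs and, for the force, in the angular rate. The results are existence theorems, and no input limit is imposed.
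\end{abstract}

\section{INTRODUCTION}
Prescribed performance control keeps a tracking error inside a designer-specified funnel without identifying the plant. This makes it attractive for aerial vehicles, whose aerodynamics are poorly known. Aerodynamic forces, however, do not respect the order of a cascade design. They depend on the angular rate and on the rotor speeds, so the effort of an inner loop disturbs the outer loops that asked for it.

The model-free theory is well developed when such couplings are absent. Funnel control began with relative degree one \cite{irs} and now covers functional differential equations of any order in which the input enters the highest derivative \cite{bir}; see \cite{survey,lanza,schaa} for a survey and recent designs. Approximation-free PPC covers pure-feedback systems \cite{br}. Non-triangular uncertainty has been treated by function approximation on compact sets \cite{chen} and by adaptive backstepping under restrictions on its strength \cite{cai}.

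The model-free proofs bound one loop at a time, and this becomes circular once an equation depends on later variables. The quadrotor study of Lapandi\'c, Verginis, Dimarogonas and Wahlberg \cite{lap} brings out the difficulty. Its model lets the unknown force depend on the whole state and its derivative, while its proof bounds that force before the angular rate and the torque have been bounded. Section~\ref{sec:ex} shows that the difficulty is real. A square-root dependence on the input makes the usual cascade lose its funnel in finite time, even on a double integrator.

In this paper, we ask which couplings can be tolerated by \emph{any} controller that is, like the usual cascade, a smooth function of the normalized error and the state.

Our main contribution is a necessary and sufficient condition for chains of any length and any number of channels with power-law uncertainty, when ultimate boundedness is part of the objective (Theorem~\ref{thm:exact}). There are two elementary obstructions. A linear coupling can create an unstable zero, and a loop of strong couplings can destroy every steady state. We prove that there are no others. In particular, the derivatives of the virtual controls, which drive the growth of backstepping designs, impose no condition. Sufficiency holds for more general envelopes (Theorem~\ref{thm:main}) and extends to the underactuated quadrotor (Theorem~\ref{thm:quad}).

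The main obstacle is that the inputs which decrease a backstepping Lyapunov function may form a disconnected set. Small inputs work near the graph of the virtual control and very large inputs work away from it, but intermediate ones may fail. The convexity behind Artstein's theorem \cite{artstein} and robust backstepping \cite{fk} is therefore missing. We add thin, steep steps to the Lyapunov function and let the feedback pass through the intermediate values only on these steps.

Several ideas come from earlier work. The steps are inspired by holonomic approximation \cite{em}. Equilibrium obstructions to continuous feedback, and their removal by time variation, are classical \cite{ss,brockett}; our periodic controller is in the spirit of \cite{cr}. The feasibility test has the form of a network small-gain condition \cite{drw}. For quadrotors with a known model, \cite{orelli} proves local stability under linear torque-to-force coupling, and \cite{ww} obtains global practical tracking through free fall. Shaping the velocity error in the body frame is related to \cite{ah}.

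Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} contains the design and its analysis, Section~\ref{sec:ex} treats examples and the quadrotor, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
A \emph{performance function} is a $C^1$ map $\rho:[0,\infty)\to(0,\infty)$ with $\rho$, $1/\rho$ and $\dot\rho$ bounded, such as $(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$ with positive parameters. An error $e$ lies in the funnel if
\[
\xi=e/\rho(t)\in\B,
\]
where $\B$ is the open Euclidean unit ball.

A continuous real function on a manifold is \emph{proper} if its sublevel sets are compact. A property holds \emph{near infinity} if it holds outside a compact set. If the property involves a constant $C$, this set may depend on $C$. On $\B\times\R^k$, approaching the funnel boundary counts as going to infinity. We write $dV$ for the differential of $V$, and $a\cdot dx_i$ for the covector $\dot x\mapsto a^T\dot x_i$.

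We use the following standard result \cite[Sec.~3.4]{hale}.
\begin{fact}\label{fact}
If all orbits of a continuous semiflow on $\R^N$ eventually remain in one compact set, then the semiflow has a stationary point.
\end{fact}

\section{PROBLEM STATEMENT}\label{sec:prob}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x_i=G_i(t,x,u)\,x_{i+1}+f_i(t,x,u),\quad i=1,\dots,n,
\end{equation}
with $x_i\in\R^d$ and $x_{n+1}=u$. The unknown functions $G_i,f_i$ are measurable in $t$ and continuous in $(x,u)$. The tracking error is $e=x_1-y_r(t)$, where $y_r$ is $C^1$ with bounded derivative.

An \emph{envelope} is a continuous map $\varphi:[0,\infty)^n\to[1,\infty)^n$ whose components are nondecreasing in each argument. It is evaluated at
\[
s=(s_1,\dots,s_n)=(|x_2|,\dots,|x_n|,|u|).
\]
For a positive integer $C$, let
\[
\mathcal G_C=\{G:\ \|G\|\le C,\ z^TGz\ge|z|^2/C\ \text{for all }z\}.
\]
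The class $\mathcal P(\varphi)$ consists of the plants that satisfy
\begin{equation}\label{eq:class}
G_i\in\mathcal G_C,\qquad |f_i|\le C\varphi_i(s)
\end{equation}
inside the funnel, for some \emph{unknown} $C$. The strict-feedback case is the one in which $\varphi_i$ depends only on $s_1,\dots,s_{i-1}$.

Since $\dot\xi=\rho^{-1}G_1x_2+\rho^{-1}(f_1-\dot y_r-\dot\rho\xi)$ and $\varphi_1\ge1$, replacing $x_1$ by $\xi$ preserves \eqref{eq:plant} and \eqref{eq:class} with a larger $C$. We make this replacement, so the state $x$ lives in $M=\B\times\R^{(n-1)d}$. A feedback $u=k(x)$ is called \emph{time-invariant}. It sees $y_r$ and $\rho$ only through $x_1=\xi$.

A controller \emph{meets the objective} on a plant if there is a compact set $K\subset M$ such that every maximal solution starting in $M$ exists in $M$ for all $t\ge0$ and lies in $K$ for all large $t$. Thus the error never leaves the funnel, and the state has an ultimate bound independent of the initial condition. For a controller with internal states or a restricted open domain, that domain replaces $M$. We seek one controller that meets the objective for all plants in $\mathcal P(\varphi)$ and all $y_r$ and $\rho$.

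Two conditions on the envelope will be used.
\begin{ass}\label{as:S}
For $i\le j$ and all fixed $s_1,\dots,s_{j-1}$,
\[
\varphi_i(s_1,\dots,s_j,0,\dots,0)/s_j\to0\quad\text{as }s_j\to\infty.
\]
\end{ass}
\begin{ass}\label{as:E}
For every $C$, the set
\[
\{s\in[0,\infty)^n:\ s_i\le C\varphi_i(s)\text{ for all }i\}
\]
is bounded.
\end{ass}
By monotonicity, the limit in Assumption~\ref{as:S} is locally uniform in $s_1,\dots,s_{j-1}$. Assumption~\ref{as:E} says that the possible steady states are bounded at each uncertainty level.

\section{MAIN RESULTS}\label{sec:main}
\subsection{Preliminaries}
Below, $h(x,\nu)$ represents the largest value of a covector $\nu$ on a set of possible velocities. Such a function is convex and positively homogeneous in $\nu$, hence subadditive. The first lemma builds a steep step between two closed sets, whatever the direction of those velocities.

\begin{lem}\label{lem:step}
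Let $A_0,A_1$ be disjoint closed subsets of a smooth manifold $X$, and let $U=X\setminus(A_0\cup A_1)$. Let $h:T^*U\to\R$ be continuous. Suppose that each $h(x,\cdot)$ is convex, positively homogeneous and negative somewhere. Let $\epsilon,\Lambda:U\to(0,\infty)$ be continuous.

Then there are smooth $\eta,\zeta:X\to[0,1]$ such that $\eta$ is supported in $U$, $\zeta=0$ near $A_0$, $\zeta=1$ near $A_1$, and
\begin{align*}
h(x,d\eta)&<\epsilon(x)&&\text{on }U,\\
h(x,d\eta)&<-\Lambda(x)&&\text{where }0<\zeta<1.
\end{align*}
\end{lem}

\begin{proof}
Choose an open set $B\supset A_0$ whose closure misses $A_1$. Then $\partial B\subset U$. At $x\in\partial B$, the set $\{\nu:h(x,\nu)<0\}$ is open and nonempty, so it contains a basis. Hence there are local coordinates $t_1,\dots,t_N$, centered at $x$, with $h(\cdot,dt_l)<0$ throughout the chart for every $l$.

Consider boxes $P=\{\max_l|t_l|<\delta\}$ and $P'=\{\max_l|t_l|<2\delta\}$ with compact closure in the chart and in $U$. Since $\delta$ can be arbitrarily small, we can select such boxes $P_q\subset P_q'$, $q=1,2,\dots$, so that the $P_q$ cover $\partial B$ and the $P_q'$ are locally finite in $X$.

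Let $\psi_q:X\to[0,1]$ be smooth, supported in $P_q'$, and equal to one on $\overline{P_q}$. For a smooth, bounded, nondecreasing function $\chi_q\ge0$, put $\eta_q=\psi_q\sum_l\chi_q(t_l)$. On $P_q'$,
\begin{align*}
h(x,d\eta_q)\le{}&\psi_q\sum_l\chi_q'(t_l)\,h(x,dt_l)\\
&+N\,|h(x,d\psi_q)|\sup\chi_q .
\end{align*}
Every term of the sum is nonpositive, and at each point of $\partial P_q$ some $t_l$ equals $\pm\delta_q$. Take $\chi_q'(\pm\delta_q)$ large and $\sup\chi_q$ small. Then $\eta_q\le2^{-q}$ and $h(x,d\eta_q)\le2^{-q-1}\epsilon$ on $U$, while $h(x,d\eta_q)<-\Lambda-\epsilon$ on $\partial P_q$.

Set $\eta=\sum_q\eta_q$. By subadditivity, $h(x,d\eta)<\epsilon$ on $U$, and the open set
\[
E=\{x\in U:h(x,d\eta)<-\Lambda\}
\]
contains every $\partial P_q$. The open set $O=B\cup\bigcup_qP_q$ satisfies $\partial O\subset\bigcup_q\partial P_q\subset E$. Therefore $\overline O\setminus E$ and $X\setminus(O\cup E)$ are disjoint closed sets with union $X\setminus E$. They contain $A_0$ and $A_1$, respectively. Choose $\zeta$ equal to zero near the first and to one near the second.
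\end{proof}

Next, let the input depend on a scalar gain $r\ge0$. A \emph{gain family} on a manifold $Y$ is a nondecreasing sequence of functions $H_C(x,r,\nu)$, $C=1,2,\dots$, that are convex and positively homogeneous in $\nu\in T_x^*Y$, and for which
\[
h_C=H_C/(1+r)
\]
extends to a continuous function on $T^*Y\times[0,\infty]$. A point $x$ is \emph{$C$-passable} if there are $\sigma\in[0,\infty)$ and covectors $\lambda,\mu$ with
\begin{equation}\label{eq:pass}
\begin{aligned}
h_C(x,r,\lambda)&<0\quad\text{for }0\le r\le\sigma,\\
h_C(x,r,\mu)&<0\quad\text{for }\sigma\le r<\infty,\\
h_C(x,\infty,\lambda)&\le0 .
\end{aligned}
\end{equation}
The covectors need not be related to any Lyapunov function. If $H_C(x,r,\lambda)$ is negative and independent of $r$ for some $\lambda$, then $x$ is $C$-passable with $\mu=\lambda$.

\begin{lem}\label{lem:gain}
Consider a gain family on $Y$, a smooth proper function $V$ and a closed set $\Gamma\subset Y$. Suppose that, for every $C$:
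\begin{enumerate}
\item[(i)] $h_C(x,\infty,dV)<0$ for all $x\notin\Gamma$;
\item[(ii)] each point of $\Gamma$ near infinity has a neighborhood in which $h_C(x,0,dV)<0$ and all points off $\Gamma$ are $C$-passable.
\end{enumerate}
Let $\mathcal N\supset\Gamma$ be open and let $b:Y\setminus\Gamma\to[0,\infty)$ be continuous. Then there are a smooth proper $\tilde V$ and a smooth $r:Y\to[0,\infty)$ such that, for every $C$,
\[
H_C(x,r(x),d\tilde V)<0\quad\text{near infinity}.
\]
Moreover, $r\ge b$ at all points outside $\mathcal N$ near infinity.
\end{lem}

\begin{proof}
We first eliminate $C$, then add two steps to $V$, and finally define the gain.

\emph{1) Eliminating $C$.} Choose $c_1<c_2<\cdots\to\infty$ such that (ii) applies to the points of $\Gamma$ with $V>c_C$. Let $\{\theta_C\}$ be a partition of unity on $(c_1,\infty)$ subordinate to the intervals $(c_C,c_{C+2})$. On $X=\{V>c_1\}$ put
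\[
h=\sum_C\theta_C(V)\,h_C .
\]
Then $h\ge h_C$ where $V>c_{C+1}$. Also, each $x\in X$ has a neighborhood on which $h\le h_C$ for some $C$ with $V(x)>c_C$.

Call a gain $r\in[0,\infty]$ \emph{good} for a function $W$ at $x$ if $h(x,r,dW)<0$. The gain $\infty$ is good for $V$ on $X\setminus\Gamma$. By (ii), there is an open set $X_0$ with $\Gamma\cap X\subset X_0\subset\mathcal N\cap X$ such that $0$ is good for $V$ on $X_0$, and \eqref{eq:pass} can be satisfied for $h$ at every point of $U=X_0\setminus\Gamma$.

At such a point, add a small positive multiple of $dV$ to $\lambda$ and to $\mu$. Since all large gains are good for $V$, this gives
\begin{align*}
h(x,r,\lambda)&<0\quad\text{for }r\in[0,\sigma]\cup\{\infty\},\\
h(x,r,\mu)&<0\quad\text{for }r\in[\sigma,\infty].
\end{align*}
The values of $\sigma$ for which such covectors exist form an interval, because the first condition persists when $\sigma$ decreases and the second when it increases. Both ranges of $r$ are compact, so each admissible $\sigma$ remains admissible at nearby points. A partition of unity thus gives a smooth admissible $\sigma(x)$ on $U$. The functions
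\[
h^{\rm lo}=\max_{r\in[0,\sigma(x)]\cup\{\infty\}}h,\qquad
h^{\rm hi}=\max_{r\in[\sigma(x),\infty]}h
\]
satisfy the hypotheses of Lemma~\ref{lem:step}.

\emph{2) The first step.} Apply Lemma~\ref{lem:step} to $h^{\rm lo}$ with $A_0=\Gamma\cap X$, $A_1=X\setminus X_0$ and
\begin{align*}
\epsilon&=-\max\{h(x,0,dV),h(x,\infty,dV)\},\\
\Lambda&=1+|h^{\rm lo}(x,dV)|.
\end{align*}
This gives $\eta_1,\zeta_1$. Put $V'=V+\eta_1$. By subadditivity, $0$ is good for $V'$ on $X_0$, and $\infty$ is good on $X\setminus\Gamma$. Every gain in $[0,\sigma]$ is good for $V'$ where $0<\zeta_1<1$.

\emph{3) The second step.} Apply Lemma~\ref{lem:step} to $h^{\rm hi}$ with $A_0=\{\zeta_1\le\frac13\}$ and $A_1=\{\zeta_1\ge\frac23\}$. On the complement $U'=\{\frac13<\zeta_1<\frac23\}\subset U$ take
\begin{align*}
\epsilon&=-\max\{h(x,\sigma,dV'),h(x,\infty,dV')\},\\
\Lambda&=1+|h^{\rm hi}(x,dV')|.
\end{align*}
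This gives $\eta_2,\zeta_2$. Put $V''=V'+\eta_2$. Then $dV''=dV'$ off $U'$. For $V''$, the gain $\sigma$ is good on $U'$, the gain $\infty$ is good on $X\setminus\Gamma$, and every gain in $[\sigma,\infty]$ is good where $0<\zeta_2<1$.

\emph{4) The gain.} By continuity at $r=\infty$ and a partition of unity, there is a smooth $\bar r\ge b$ on $X\setminus\Gamma$ such that all gains $r\ge\bar r(x)$ are good for $V''$. Let $\chi:[0,1]\to[0,1]$ be smooth, zero at both endpoints and one on $[\frac13,\frac23]$. Define
\[
r=\chi(\zeta_1)\,\sigma+\zeta_2\,\bar r .
\]
Each term extends smoothly by zero to $X$. This gain is good for $V''$ everywhere:
\begin{itemize}
\item If $\zeta_2=1$, then $r\ge\bar r$. This covers all points outside $\mathcal N$.
\item If $0<\zeta_2<1$, then $x\in U'$ and $r\ge\sigma$.
\item If $\zeta_2=0$ and $x\in U'$, then $r=\sigma$.
\item If $\zeta_2=0$ and $x\notin U'$, then $dV''=dV'$. Either $0<\zeta_1\le\frac13$ and $r\in[0,\sigma]$, or $\zeta_1=0$, $x\in X_0$ and $r=0$.
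\end{itemize}
Finally, multiply $r$ and $\eta_1+\eta_2$ by a smooth cutoff that vanishes near the compact set $Y\setminus X$ and equals one near infinity. The resulting $\tilde V$ differs from $V$ by at most $2$, so it is proper. Since $h_C\le h$ near infinity, the lemma follows.
\end{proof}

\subsection{Control Design}
We now construct the controller under Assumption~\ref{as:S}. Stage $j$ concerns the first $j$ equations, with state $\bar x_j=(x_1,\dots,x_j)\in M_j=\B\times\R^{(j-1)d}$ and input $x_{j+1}$. Write
\[
\varphi_i^j=\varphi_i(|x_2|,\dots,|x_{j+1}|,0,\dots,0)
\]
and define the worst-case derivative
\[
H_C^j(\bar x_j,x_{j+1},\nu)=\sum_{i\le j}\Big(\max_{G\in\mathcal G_C}\nu_i^TGx_{i+1}+C|\nu_i|\varphi_i^j\Big).
\]
The \emph{time-invariant design} also uses Assumption~\ref{as:E}. The \emph{periodic design} does not. Instead, it adjoins to $M_j$ a clock $\vartheta\in\R/\mathbb Z$ with $\dot\vartheta=1$, and adds the component $\nu_\vartheta$ to $H_C^j$.

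In both cases we construct a smooth proper $V_j$ and a smooth $k_j:M_j\to\R^d$ such that
\begin{subequations}\label{eq:ind}
\begin{align}
&H_C^j(\bar x_j,k_j,dV_j)<0\ \text{near infinity, for all }C,\label{eq:inda}\\
&|x_2|+\dots+|x_j|+|k_j|\ \text{is proper on }M_j.\label{eq:indb}
\end{align}
\end{subequations}
Call equation $i\le j$ \emph{dominated} if $|x_{i+1}|>C^2\varphi_i^j$. For the covector $\nu=-x_{i+1}\cdot dx_i$, this implies
\begin{equation}\label{eq:dom}
H_C^j\le-|x_{i+1}|^2/C+C|x_{i+1}|\varphi_i^j<0 .
\end{equation}

\subsubsection{The output error}
Take $V_1=1/(1-|x_1|^2)$ and $k_1=-V_1x_1$. Then $|k_1|$ is proper. By Assumption~\ref{as:S}, the first equation is dominated near infinity when $x_2=k_1$. As $dV_1$ is a positive multiple of $-k_1\cdot dx_1$, \eqref{eq:ind} holds for $j=1$.

\subsubsection{Adding an integrator}
Suppose that \eqref{eq:ind} holds at stage $j-1$. On $Y=M_j$ put
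\[
z=x_j-k_{j-1},\quad V=V_{j-1}+|z|^2,\quad\Gamma=\{z=0\}.
\]
The function $V$ is proper. Substitute $x_{j+1}=-rz$ into $H_C^j$. By Assumption~\ref{as:S}, this defines a gain family with
\begin{equation}\label{eq:inf}
h_C(\bar x_j,\infty,\nu)=\max_{G\in\mathcal G_C}(-\nu_j^TGz).
\end{equation}
For $\nu=dV$ this is at most $-2|z|^2/C$, which proves hypothesis (i) of Lemma~\ref{lem:gain}.

On $\Gamma$ we have $dV=dV_{j-1}$, so
\[
h_C(\bar x_j,0,dV)=H_C^{j-1}(\bar x_{j-1},k_{j-1},dV_{j-1}).
\]
This is negative at the points of $\Gamma$ near infinity. By continuity, $h_C(\cdot,0,dV)<0$ around each of them. It remains to verify passability.

\subsubsection{Passing through the intermediate gains}
In the periodic design, every point is passable with $\lambda=\mu=-d\vartheta$.

For the time-invariant design, observe that if none of the equations $1,\dots,j$ is dominated, then $(|x_2|,\dots,|x_{j+1}|,0,\dots,0)$ belongs to the set in Assumption~\ref{as:E} with constant $C^2$. Hence there is $B_C$ such that, on the open set
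\begin{equation}\label{eq:far}
|x_2|+\dots+|x_j|>B_C,
\end{equation}
some equation is dominated for every value of $x_{j+1}$. By \eqref{eq:indb} at stage $j-1$, this set contains all points of $\Gamma$ near infinity.

Fix a point satisfying \eqref{eq:far} with $z\ne0$. By Assumption~\ref{as:S} and continuity, there is a largest value $t_0$ of $|x_{j+1}|$ at which equation $j$ is not dominated. At this value some equation $i<j$ is dominated. By continuity it is still dominated at some $t_1>t_0$, and by monotonicity it is dominated whenever $|x_{j+1}|\le t_1$. Equation $j$ is dominated whenever $|x_{j+1}|\ge t_1$. By \eqref{eq:dom} and \eqref{eq:inf}, condition \eqref{eq:pass} holds with
\[
\sigma=t_1/|z|,\qquad\lambda=-x_{i+1}\cdot dx_i,\qquad\mu=z\cdot dx_j .
\]

\subsubsection{The control law}
Apply Lemma~\ref{lem:gain} with $\mathcal N=\{|z|<1\}$ and $b=V_1$. Denote the resulting gain by $r_j$, and set $V_j=\tilde V$ and
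\begin{equation}\label{eq:law}
k_j=-r_j\,(x_j-k_{j-1}).
\end{equation}
Then \eqref{eq:inda} holds. To check \eqref{eq:indb}, consider a set on which $x_2,\dots,x_j$ and $k_j$ are bounded. On its part in $\mathcal N$, $k_{j-1}$ is bounded, so this part is relatively compact by the induction hypothesis. Outside $\mathcal N$ we have $|k_j|\ge V_1$ near infinity, so the remaining part is also relatively compact. This completes the induction. The control input is $u=k_n$.

\subsection{Stability Analysis}
The first theorem gives the closed-loop guarantee.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:S} and~\ref{as:E}, there is a smooth time-invariant feedback $u=k(x)$ on $M$ that meets the objective for all plants in $\mathcal P(\varphi)$ and all $y_r$ and $\rho$. Under Assumption~\ref{as:S} alone, the same holds for a smooth feedback $u=k(t,x)$ of period one in $t$. In both cases the input is bounded along every solution.
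\end{thm}

\begin{rem}
The law \eqref{eq:law} is a proportional cascade whose gains depend on $\varphi$ but not on $C$. It uses no inner funnels, so $x_2(0),\dots,x_n(0)$ are arbitrary. Since \eqref{eq:inda} is needed only near infinity, $k$ can be made to agree with any smooth nominal controller on any compact subset of $M$.
\end{rem}

\begin{proof}
Take $k=k_n$, and let $C$ be the constant of the normalized plant. Along a closed-loop solution, $\dot V_n\le H_C^n(x,k_n,dV_n)$ almost everywhere. By \eqref{eq:inda}, the right-hand side is negative on $\{V_n\ge c\}$ for some $c$ depending only on $C$. Hence $V_n(t)\le\max\{c,V_n(0)\}$. The solution stays in a compact subset of $M$, where $u$ and $\dot x$ are bounded, so it exists for all time. On the compact set $\{c\le V_n\le V_n(0)\}$, the derivative is bounded above by a negative constant. The solution therefore enters $\{V_n\le c\}$ in finite time and remains there.
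\end{proof}

We next show that both assumptions are exact for the \emph{power-law envelopes}
\begin{equation}\label{eq:power}
\varphi_i(s)=\sum_{a\in\mathcal A_i}\ \prod_{j=1}^n(1+s_j)^{a_j},
\end{equation}
where each $\mathcal A_i\subset[0,\infty)^n$ is finite and nonempty. Consider the conditions
\begin{itemize}
\item[(P1)] $a_j<1$ for all $i\le j$ and all $a\in\mathcal A_i$;
\item[(P2)] there is $w\in(0,\infty)^n$ such that $w_i>a^Tw$ for all $i$ and all $a\in\mathcal A_i$.
\end{itemize}

\begin{thm}\label{thm:exact}
For the envelope \eqref{eq:power}, a smooth time-invariant feedback on $M$ that meets the objective for all plants in $\mathcal P(\varphi)$ and all $y_r,\rho$ exists if and only if (P1) and (P2) hold. A smooth time-periodic one exists if and only if (P1) holds. Moreover, already for $y_r=0$ and $\rho=1$:
\begin{enumerate}
\item[(a)] If (P1) fails, then for each initial state there is a plant in $\mathcal P(\varphi)$ on which no input keeps $|x_1|<1$ and the state bounded for all time.
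\item[(b)] If (P2) fails, there is one time-invariant plant in $\mathcal P(\varphi)$ on which the objective is not met by any locally Lipschitz, finite-dimensional controller $\dot q=\kappa(x,q)$, $u=k(x,q)$ whose open domain is homeomorphic to a Euclidean space.
\end{enumerate}
\end{thm}

\begin{rem}
For $\varphi_i=\sum_j(1+s_j)^{a_{ij}}$, condition (P2) says that
\[
a_{i_1i_2}a_{i_2i_3}\cdots a_{i_li_1}<1
\]
for every cycle of indices. One direction follows by multiplying the inequalities in (P2). For the other, increase all $a_{ij}$ slightly, and let $w_i$ be the largest product along a path starting at $i$, the empty path having product one.
\end{rem}

\begin{proof}
Condition (P1) implies Assumption~\ref{as:S}. Suppose that (P2) holds and that $s_i\le C\varphi_i(s)$ for all $i$. Let $T=\max_j\log(1+s_j)/w_j$, attained at $j=i$. Then
\[
Tw_i\le\log(1+C|\mathcal A_i|)+T\max_{a\in\mathcal A_i}a^Tw ,
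\]
which bounds $T$. Thus Assumption~\ref{as:E} holds, and Theorem~\ref{thm:main} gives both sufficiency statements. Necessity follows from (a) and (b), since $M$ is homeomorphic to $\R^{nd}$ and (b) includes static feedback. Fix a unit vector $\mathbf e\in\R^d$.

(a) Suppose that $a_j\ge1$ for some $a\in\mathcal A_i$ with $i\le j$. Take all $G_l=I$, let $f_i=-x_{j+1}+D\mathbf e$, and let the other $f_l$ vanish. For $L=\mathbf e^T(x_1+\dots+x_j)$ and any input,
\[
\dot L=L-\mathbf e^Tx_1+D .
\]
Choose $D=|L(0)|+2$. If $|x_1|<1$ for all time, then $L(t)+D-1\ge e^t$, so the state is unbounded.

(b) Take $G_i=I$ and $f_i=-\varphi_i(s)\mathbf e$. The closed loop is locally Lipschitz and autonomous. If it meets the objective, Fact~\ref{fact} provides an equilibrium. There $s_i=\varphi_i(s)\ge1$ for all $i$. The positive numbers $w_i=\log(1+s_i)$ then satisfy $w_i>\log\varphi_i(s)\ge a^Tw$ for all $a\in\mathcal A_i$, which is (P2).
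\end{proof}

\begin{rem}
By part (b), neither exact knowledge of the plant nor time-invariant controller states of the stated kind can relax (P2). This part relies on the ultimate bound in the objective. We make no necessity claim for (P2) if only boundedness of each individual solution is required, or if discontinuous feedback is allowed.
\end{rem}

\section{EXAMPLES AND APPLICATION}\label{sec:ex}
\subsubsection{Uniform growth}
Let $n\ge2$, $\alpha\ge0$, $\beta\ge1$ and
\[
\varphi_i=\sum_{j<i}(1+s_j)^\beta+\sum_{j\ge i}(1+s_j)^\alpha .
\]
Condition (P2) forces $w_n>\beta^{n-1}w_1$ and $w_1>\alpha w_n$. Conversely, if $\alpha\beta^{n-1}<1$, it holds with $w_i=(\beta+\delta)^i$ for small $\delta>0$. Smooth time-invariant feedback therefore succeeds exactly when $\alpha\beta^{n-1}<1$, and smooth periodic feedback exactly when $\alpha<1$.

Theorem~\ref{thm:main} also admits couplings of high degree. For $n=3$, the envelope $\varphi_1=1+|x_3|^{10}|u|^{1/2}$, $\varphi_2=\varphi_3=1$ satisfies both assumptions.

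\subsubsection{Failure of the usual cascade}
Let $n=2$, $d=1$, $G_i=1$ and $y_r=0$. With unit gains and funnels, the error transformation used in \cite{lap} gives
\[
u=-\Phi(z),\quad z=x_2+\Phi(x_1),\quad\Phi(s)=\frac{\operatorname{atanh}s}{1-s^2}.
\]
On $[0,1)$ we have $\Phi'\ge(1-s^2)^{-2}\ge\Phi$. Put $y=1/(1-t)$ for $0\le t<1$, and define a path by $\Phi(x_1)=y$ and $\Phi(z)=y^2$. Then $u=-y^2$, $x_2=z-y$, $0<\dot x_1\le y$ and $0<\dot z\le2y$. The path solves \eqref{eq:plant} with $f_1=\dot x_1+y-z$ and $f_2=\dot z$. Both have the form $d_i(t)|u|^{1/2}$ with $|d_i|\le2$. Yet $x_1\to1$ as $t\to1$. Theorem~\ref{thm:exact} provides a smooth time-invariant controller for this class, since (P1) holds and (P2) holds with $w=(1,1)$.

\subsubsection{The quadrotor}
Consider
\begin{equation}\label{eq:quad}
\begin{aligned}
\dot p&=v,& m\dot v&=FRe_3-mge_3+F_d,\\
\dot R&=R\hat\omega,& J\dot\omega&=-\omega\times J\omega+\tau+\tau_d,
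\end{aligned}
\end{equation}
with attitude $R\in SO(3)$, body rate $\omega$, thrust $F\ge0$ and torque $\tau$. The mass $m>0$ and the symmetric positive definite inertia $J$ are unknown. The disturbances are measurable in time and continuous in the state and inputs. They satisfy
\begin{equation}\label{eq:aero}
\begin{aligned}
|F_d|&\le C(1+|v|)^\beta(1+|\omega|+F+|\tau|)^\alpha,\\
|\tau_d|&\le C(1+|v|+|\omega|)^\beta(1+F+|\tau|)^\alpha .
\end{aligned}
\end{equation}
This admits a drag force of size $|v|\sqrt{F+|\tau|}$, as arises when drag is proportional to rotor speed. Let $\xi=(p-p_r)/\rho$, with $p_r$ of class $C^1$ and $\dot p_r$ bounded. The objective now refers to $M=\B\times\R^3\times SO(3)\times\R^3$.

\begin{thm}\label{thm:quad}
There is one smooth map $(\xi,v,R,\omega)\mapsto(F,\tau)$ on $M$, with $F>0$, that meets the objective for \eqref{eq:quad} for all $m,J,p_r,\rho$ and all disturbances satisfying \eqref{eq:aero} with some $C$, $\beta\ge0$ and $0\le\alpha<1$. For $\alpha=\beta=1$, there is a disturbance under which no input keeps $v$ bounded for all time.
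\end{thm}

\begin{rem}
The initial attitude is arbitrary, and nothing is assumed about the closed-loop trajectory. Unlike \cite{lap}, we prescribe only the position, and the vehicle may turn over. Thrust and torque are treated as independent inputs.
\end{rem}

\begin{proof}
Let $\gamma(s)=1+s/\log(e+s)$, which is increasing and $o(s)$. Every plant with $\alpha<1$ satisfies, for some integer $C$,
\[
\dot\xi=G_1v+d_1,\quad\dot v=g_2FRe_3+d_2,\quad\dot\omega=G_3\tau+d_3,
\]
where $G_1,G_3\in\mathcal G_C$, $g_2\in[1/C,C]$, $|d_1|\le C$ and
\begin{align*}
|d_2|&\le Ce^{|v|}\gamma(|\omega|+F+|\tau|),\\
|d_3|&\le Ce^{|v|+|\omega|}\gamma(F+|\tau|).
\end{align*}
We apply Lemma~\ref{lem:gain} twice. Each time, $H_C$ is the maximum of the covector over the velocities allowed by these bounds.

\emph{Thrust and rate command.} Take the state $(\xi,v,R)$, regard $(F,\omega)$ as the input, and set $\tau=0$. Let $\Psi(t)=te^{-1/t}$ for $t>0$ and $\Psi(t)=0$ otherwise. Put $V_1=1/(1-|\xi|^2)$, $z=R^T(v+V_1\xi)$ and
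\[
W(z)=\Psi\Big(|z|^2\exp\frac{z_1}{2|z|+z_3}\Big),\qquad W(0)=0 .
\]
The function $W$ is smooth and proper, with $\nabla W(0)=0$ and positive radial derivative elsewhere.

Suppose that $z\ne0$ and $z\times\nabla W=0$. Then $q=z/|z|$ is a critical point of $q_1/(2+q_3)$ on the unit sphere, so $q$ is parallel to $(2+q_3,0,-q_1)$. This gives $q_2=0$ and $q_1^2+q_3^2+2q_3=0$, that is, $q_3=-\frac12$. Since $\nabla W$ is a positive multiple of $z$, we get $\partial_3W<0$. Consequently,
\[
S=|z\times\nabla W|+\Psi(-\partial_3W)>0\quad\text{for }z\ne0 .
\]
Use $V=V_1+W(z)$, $\Gamma=\{z=0\}$ and the gain family given by
\[
F=1+r\Psi(-\partial_3W),\qquad\omega=r\,z\times\nabla W .
\]
Apart from their sublinear effect through $d_2$, these inputs enter $\dot z$ as $z\times\omega+g_2Fe_3$. Hence
\[
h_C(\cdot,\infty,dV)=-|z\times\nabla W|^2+\tfrac1C\,\partial_3W\,\Psi(-\partial_3W),
\]
which is negative off $\Gamma$.

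Where $|v|>C^2$, the covector $-v\cdot d\xi$ gives a negative value of $H_C$ that is independent of $r$. Such points are $C$-passable. At points of $\Gamma$ near infinity we have $|v|>C^2$, and $dV$ is a positive multiple of this covector. Thus Lemma~\ref{lem:gain} applies. With $\mathcal N=\{|z|<1\}$ and $b=V_1/S$, it yields a proper $V_2$ and smooth commands $F\ge1$ and $\omega_r$. The function $|v|+F+|\omega_r|$ is proper, because $|v|\ge V_1|\xi|-1$ in $\mathcal N$, while $F+|\omega_r|\ge V_1$ outside $\mathcal N$ near infinity.

\emph{Torque.} Keep this thrust law. On $M$ put
\[
\tilde\omega=\omega-\omega_r,\quad V=V_2+|\tilde\omega|^2,\quad\tau=-r\tilde\omega,
\]
and let $\Gamma=\{\tilde\omega=0\}$. Hypothesis (i) and the inequality in (ii) follow as in the step that adds an integrator. We check passability around a point of $\Gamma$.

If $|v|>C^2$, use $-v\cdot d\xi$ again. If $\omega\ne0$, use a covector on $SO(3)$ that is negative on $R\hat\omega$. In the remaining case, $\omega_r=\omega=0$ and $|v|\le C^2$, so $F$ is arbitrarily large near infinity. Throughout a neighborhood of the point we then have $|v|\le C^2+1$, $|\omega|\le1$ and
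\[
t>C^2e^{C^2+2}\gamma(1+2t)\quad\text{for all }t\ge F .
\]
It follows that $\lambda=-Re_3\cdot dv$ gives $H_C<0$ when $|\tau|\le F$, and $\mu=\tilde\omega\cdot d\omega$ gives $H_C<0$ when $|\tau|\ge F$. Also, $h_C(\cdot,\infty,\lambda)=0$. Hence \eqref{eq:pass} holds off $\Gamma$ with $\sigma=F/|\tilde\omega|$. Lemma~\ref{lem:gain} provides the torque law, and the proof of Theorem~\ref{thm:main} shows that the objective is met.

\emph{Sharpness.} The force $F_d=m(g+1+|v||\omega|)Re_1$ satisfies \eqref{eq:aero} with $\alpha=\beta=1$. Since $Re_1\perp Re_3$, every input gives $\frac{d}{dt}(v^TRe_1)\ge1$.
\end{proof}

\section{CONCLUSION}\label{sec:con}
We characterized the power-law couplings under which an uncertain integrator chain admits prescribed performance and ultimate boundedness by smooth memoryless feedback, with and without periodic time dependence. The same construction gives global position tracking for a quadrotor under the growth bounds \eqref{eq:aero} with $\alpha<1$. The gains are built from partitions of unity and may be very large and very steep. Finding closed-form gains, and quantifying their input size and noise sensitivity, remain open.

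\end{document}
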